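# Learning two hidden populations when the labels have longer memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unknown distributions selected by a hidden first-order Markov chain can be learned at the parametric rate unless the observations are independent. We ask what remains of this when the labels are only known to be Markov of order at most $d$. Near independence we prove that $2d+1$ consecutive observations identify the parameters, with no rank condition. If the dependence has size at least $\epsilon$, the minimax rate is $(n\epsilon^{4d})^{-1/(4d-2)}$. Thus learning begins at $n\asymp\epsilon^{-4d}$, and the parametric rate is lost for every $d\ge2$. The loss also occurs far from independence. Around a chain of order $d_0\ge 1$, the local minimax rate is $n^{-1/2}$ if and only if $d<2d_0$. For $d_0=1$ it is exactly $n^{-1/(4d-2)}$.

## I. Introduction

### A. Context and motivation

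A mixture of two unknown distributions on a finite alphabet cannot be recovered from independent draws. It can be recovered in a hidden Markov model (HMM), and Abraham, Gassiat and Naulet [1] measured how much dependence this takes. Suppose the switching probabilities satisfy $|1-p-q|\ge\epsilon$ and the other degeneracies are kept at a fixed distance. Then the minimax error has order $(n\epsilon^4)^{-1/2}$.

Their inversion uses two properties of the labels: they are dependent, and a single label separates the past from the future. The second property cannot simply be dropped. If each label is flipped independently with a small probability, the flips can be attributed either to the label process or to the emission distributions, and the data cannot decide between the two.

Some restriction on the labels is therefore needed. First-order memory, however, is usually chosen for convenience, and it concerns a sequence that is never seen. We ask: *how many observations are needed if the labels are only known to be Markov of order at most $d$?*

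### B. Contribution

Theorem 1 answers the question near independence, with nonasymptotic upper and lower bounds that match up to constants. Accuracy $E$ requires of order $\epsilon^{-4d}E^{-(4d-2)}$ observations, even if one emission distribution is known. Theorem 2 allows dependence of any strength. It shows that overstating the order preserves the parametric rate exactly when the overstatement is by less than a factor of two.

The upper bounds come from an inverse inequality for blocks of length $2d+1$ (Proposition 1), which also gives identifiability. The lower bounds come from explicit pairs of renewal processes (Theorem 4). Unlike [1], we keep the separation of the emissions and the lower bound on transition probabilities fixed.

### C. Related work

The closest works are [1] and its nonparametric sequel [2], both for first-order chains. We follow the scheme of [1], which combines minimum distance estimation with two-point testing. The recent recovery bounds in [3] also concern first-order chains.

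An order-$d$ chain is a first-order chain on $2^d$ states, but the usual identifiability theorems [4]–[6] do not cover this representation. It has only two distinct emissions, and its transition matrix is singular as soon as the oldest label is irrelevant in one context. Our upper bound does build on the idea in [4], [5] of using three conditionally independent views.

Dumont [7] estimates the context tree of a hidden variable-length chain with parametric emissions. The linear analogue of our model is an autoregression observed in white noise [8]. The fact that slight noise gives a Markov chain a memory decaying in powers of the noise level is familiar from entropy rate expansions [9], and underlies Theorem 4(ii).

The exponent $1/(4d-2)$, together with a gap between uniform and pointwise rates, was found by Heinrich and Kahn [10] for mixtures of $d$ merging components. Here there are two well-separated components and $d$ is a memory length. We know of no earlier minimax rates for this problem when $d\ge2$.

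### D. Organisation of the paper

Sections II and III give the model and the main results. Section IV states the inverse inequality, and Sections V and VI give the intermediate statistical bounds. Open questions are in Section VII and proofs in Section VIII.

### E. Notation

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $\mathsf{KL}$ is relative entropy. The symbols $u,v,w$ denote binary words, possibly empty, and $|u|$ is the length of $u$. Unless stated otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the numbers $d,K,\delta,\zeta$ fixed below.

## II. Setting

Fix $d\ge1$, $K\ge2$ and $\delta,\zeta\in(0,1/4]$. Let $(X_i)$ be a stationary binary Markov chain of order at most $d$, with law $P$ and transition probabilities

$$P(x\mid u)\ge\delta,\qquad x\in\{0,1\},\ u\in\{0,1\}^d.$$

We write $P(u)$ for the probability of a word, so that $P(u)\ge\delta^{|u|}$. The *order* of $P$ means its smallest order, with order zero meaning i.i.d.

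Given the labels, the observations $Y_1,\dots,Y_n\in\{1,\dots,K\}$ are independent and $Y_i\sim f_{X_i}$. Let $\Theta_d$ be the compact set of parameters $\theta=(P,f_0,f_1)$ with $\|f_0-f_1\|\ge\zeta$, and let $p_\theta^{(m)}$ be the law of $(Y_1,\dots,Y_m)$. A parameter is *interior* if the inequalities involving $\delta$ and $\zeta$ are strict. Its *margin* is the smallest slack in them.

We measure dependence by

$$\operatorname{dep}(P)=\max_{u,v\in\{0,1\}^d}|P(1\mid u)-P(1\mid v)|.$$

This equals $|1-p-q|$ for a first-order chain. The loss $\ell(\theta,\tilde\theta)$ is the minimum, over the two labellings of $\tilde\theta$, of

$$\max_x\|f_x-\tilde f_x\|\ \vee\ \max_{u}|P(1\mid u)-\tilde P(1\mid u)|.$$

The loss $\ell_f\le\ell$ is defined in the same way using only the emissions.

## III. Main results

**Theorem 1.** *There are constants $\epsilon_0,c,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0/3$, and let $\Theta$ be either of the classes*

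$$\{\theta\in\Theta_d:\epsilon\le\operatorname{dep}(P)\le\epsilon_0\},\qquad \{\theta\in\Theta_d:\operatorname{dep}(P)\ge\epsilon,\ f_0=f\},$$

*where $f$ is any given distribution. For every $n$, some estimator satisfies*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\ell(\hat\theta,\theta)>C\Big(\frac{x^2}{n\epsilon^{4d}}\Big)^{\frac1{4d-2}}\Big)\le e^{-x^2}\qquad\text{for all }x\ge1,$$

*while*

$$\inf_{\check\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\ell_f(\check\theta,\theta)\ge c\Big(1\wedge\frac1{n\epsilon^{4d}}\Big)^{\frac1{4d-2}}\Big)\ge\frac14 .$$

*If $d\le2$, the restriction $\operatorname{dep}(P)\le\epsilon_0$ can be removed from the first class.*

For $d=1$ this is the dependence on $n$ and $\epsilon$ found in [1]. For $d=2$ the rate is already $(n\epsilon^8)^{-1/6}$. The second class corresponds to multiple testing with a known null distribution.

**Theorem 2.** *Let $\theta^*\in\Theta_d$ be interior, with a chain of order $d_0\ge1$. Let $U\subset\Theta_d$ be a closed $\ell$-ball around $\theta^*$ of sufficiently small positive radius, and put $R_n=\inf_{\check\theta}\sup_{\theta\in U}\mathbb E_\theta\,\ell(\check\theta,\theta)$. With constants that may also depend on $U$:*

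1. *$c\,n^{-1/(2\lfloor d/d_0\rfloor)}\le R_n\le C\,n^{-d_0/(4d-2d_0)}$;*
2. *$R_n\asymp n^{-1/2}$ if and only if $d<2d_0$;*
3. *if $d_0=1$, then $R_n\asymp n^{-1/(4d-2)}$.*

Selecting the order from the data restores the parametric rate at a fixed parameter. By Theorem 2, it cannot do so uniformly.

**Corollary 1.** *There is an estimator with $\ell(\hat\theta,\theta)=O_{\mathbb P_\theta}(n^{-1/2})$ for each fixed $\theta\in\Theta_d$ with $0<\operatorname{dep}(P)\le\epsilon_0$.*

The following heuristic explains the exponents and is not used in the proofs. Encode the dependence of a chain at distances $1,\dots,d$ in a polynomial $g(z)$ without constant term. Moving an amount $\Delta$ of noise from the emissions into the labels turns $g$ into a series $\tilde g$ with

$$(1-\Delta g)(1+\Delta\tilde g)\approx1 .$$

Two nonconstant polynomials cannot have product one, which suggests identifiability. But two polynomials of degree $d$ with linear coefficients of size $\lambda$ can have product $1\pm(\lambda z)^{2d}$. Taking $\lambda=\Delta\epsilon$ leaves a discrepancy $\lambda^{2d}/\Delta=\epsilon^{2d}\Delta^{2d-1}$, to be compared with $n^{-1/2}$.

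## IV. Change of parametrisation

We separate the dependence of $P$ by range. Define

$$\kappa_P(u)=\det[P(aub)]_{a,b\in\{0,1\}},\qquad g_k=\max_{|u|=k-1}|\kappa_P(u)|,\qquad G_s=\sum_{k\ge s}g_k .$$

Thus $g_k\le1$ measures the dependence of two labels at distance $k$, given those between them. It vanishes for $k>d$. Tildes indicate the same quantities for a second chain $\tilde P$.

We have $P(aub)P(u)-P(au)P(ub)=\pm\kappa_P(u)$. Hence adding a letter at the far end of a conditioning word of length $k$ changes a conditional probability by $O(g_{k+1})$. Adding letters one at a time gives, for $|u|=k$ and words of total length at most $2d+1$,

$$\frac{P(wub)}{P(wu)}=\frac{P(ub)}{P(u)}+O(G_{k+1}),\qquad \frac{P(auw)}{P(uw)}=\frac{P(au)}{P(u)}+O(G_{k+1}).\tag{1}$$

In particular $\operatorname{dep}(P)\le CG_1$, and a chain of order $d_0\ge1$ has $G_{d_0}=g_{d_0}>0$.

Call a pair $\theta,\tilde\theta\in\Theta_d$ *admissible* if at least one of the following holds:

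- **(a)** $\operatorname{dep}(P)\le\epsilon_0$;
- **(b)** $\ell_f(\theta,\tilde\theta)\le\epsilon_0$;
- **(c)** one of the segments $[f_0,f_1]$, $[\tilde f_0,\tilde f_1]$ contains the other.

**Proposition 1.** *There are $\epsilon_0\in(0,1/2]$ and $c>0$ such that the following holds for every admissible pair, and for every pair in $\Theta_d$ if $d\le2$. It also holds for every pair with $f_0=\tilde f_0$. Let $1\le s\le d$, suppose $G_s\wedge\tilde G_s\ge\gamma>0$, and put $\eta=\|p_\theta^{(2d+1)}-p_{\tilde\theta}^{(2d+1)}\|$. Then*

$$\eta\ge c\,\gamma^{2d/s}\,\ell(\theta,\tilde\theta)^{2d/s-1}.\tag{2}$$

*If $2s>d$, then also*

$$\eta\ge c\,\gamma^{2d}\,\ell(\theta,\tilde\theta).\tag{3}$$

**Corollary 2.** *Let $\theta,\tilde\theta\in\Theta_d$ have the same law for $2d+1$ consecutive observations, and suppose $P$ is not i.i.d. If the pair is admissible, or one of the chains has order at most two, then $\ell(\theta,\tilde\theta)=0$. Without either condition, at most $C$ parameters in $\Theta_d$ have this law.*

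*Remark 1.* It matters that there are two hidden states. Take a dependent first-order binary chain with positive transitions and attach a fair sign to each of its ones. Let the signs be independent, except that the two signs in a run of exactly two ones have correlation $\varrho\in(0,1)$. The result is a chain of order three on $\{-1,0,1\}$ with positive transitions, in which no nonconstant function of a label is independent of the other labels.

Flipping each sign with probability $\tau$ gives the same model with correlation $\varrho(1-2\tau)^2$. These flips can equally be attributed to the emissions. So a continuum of parameters has the same observed law, even with linearly independent emissions.

## V. Upper bounds

For $n>4d$, let $\hat p_n$ be the empirical law of the $n-2d$ observed blocks of length $2d+1$.

**Lemma 1.** *For all $\theta\in\Theta_d$ and $x\ge1$,*

$$\mathbb P_\theta\big(\|\hat p_n-p_\theta^{(2d+1)}\|>Cx/\sqrt n\big)\le e^{-x^2}.$$

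**Theorem 3.** *Let $\Theta\subset\Theta_d$ be compact. Suppose Proposition 1 applies to each of its pairs and that $G_s\ge\gamma>0$ on $\Theta$. Let $\hat\theta$ minimise $\|p_\theta^{(2d+1)}-\hat p_n\|$ over $\Theta$. For $\theta\in\Theta$ and $x\ge1$, with probability at least $1-e^{-x^2}$,*

$$\ell(\hat\theta,\theta)\le C\Big(\frac{x}{\sqrt n\,\gamma^{2d/s}}\Big)^{s/(2d-s)}.$$

*If $2s>d$, then on the same event $\ell(\hat\theta,\theta)\le Cx/(\sqrt n\,\gamma^{2d})$.*

## VI. Lower bounds

Call $\theta,\tilde\theta\in\Theta_d$ a *$\Delta$-pair at $\theta^*$* if both lie within $\ell$-distance $C\Delta$ of $\theta^*$, if $f_0=\tilde f_0=f_0^*$, and if $\ell_f(\theta,\tilde\theta)\ge\zeta\Delta$.

**Theorem 4.** *Let $\theta^*$ be interior, with a chain of order $d_0\ge1$. There is $\Delta_0>0$, depending only on $d,K,\delta,\zeta$ and a lower bound on the margin, such that the following hold for $0<\Delta\le\Delta_0$.*

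*(i) If $d_0=1$ and $\phi=P^*(0\mid0)-P^*(0\mid1)$, there is a $\Delta$-pair whose chains have dependence in $[|\phi|/2,3|\phi|/2]$ and which satisfies, for all $n$,*

$$\mathsf{KL}(p_\theta^{(n)},p_{\tilde\theta}^{(n)})\le Cn\,\phi^{4d}\Delta^{4d-2}.$$

*(ii) For any $d_0$, there is a $\Delta$-pair which satisfies, for all $n$,*

$$\mathsf{KL}(p_\theta^{(n)},p_{\tilde\theta}^{(n)})\le Cn\,\Delta^{2\lfloor d/d_0\rfloor}.$$

## VII. Conclusions and future directions

Near independence, a bound on the memory of the labels is enough to identify two populations. Each further unit of memory multiplies the required sample size by $(\epsilon E)^{-4}$, up to constants, where $E$ is the target accuracy.

Three questions remain open.

- For strongly dependent chains of order at least three with both emissions unknown, we prove only that finitely many parameters fit a given law. We do not know whether uniqueness can fail.
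- The bounds in Theorem 2 do not match when $2\le d_0\le d/2$.
- The sharp dependence on $\delta$ and $\zeta$ is unknown for $d\ge2$.

## VIII. Proofs

### A. Proof of Proposition 1

We treat admissible pairs and pairs with $f_0=\tilde f_0$. The extension to all pairs for $d\le2$ is in Section VIII-B.

In case (b), relabel $\tilde\theta$ so that $\max_x\|f_x-\tilde f_x\|\le\epsilon_0$. In case (c), exchange the parameters if necessary so that $f_0,f_1\in[\tilde f_0,\tilde f_1]$. Since $\ell$ and $\gamma$ are bounded, we may assume $\eta\le c_0\gamma$ for a small constant $c_0$. All words below have total length at most $2d+1$.

**Step 1: a change of basis.** Define functions on $\{1,\dots,K\}$ by

$$\rho_1=\frac{f_1-f_0-\langle f_0,f_1-f_0\rangle}{\|f_1-f_0\|^2},\qquad\rho_0=1-\rho_1 .$$

They are bounded by $C$ and satisfy $\langle f_x,\rho_y\rangle=\mathbb 1\{x=y\}$. Define $\tilde\rho_y$ likewise and put $T_{xy}=\langle f_x,\tilde\rho_y\rangle$. The matrix $T$ is bounded and has row sums one. The vector $\sum_yT_{xy}\tilde f_y$ is the orthogonal projection of $f_x$ onto the line through $\tilde f_0,\tilde f_1$.

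The expectation of a bounded function of $2d+1$ consecutive observations differs by $O(\eta)$ under the two parameters. Applying this to products of the $\tilde\rho_y$ gives

$$\sum_{|w|=|v|}P(w)\prod_iT_{w_iv_i}=\tilde P(v)+O(\eta).\tag{4}$$

Let $\xi$ be a unit vector orthogonal to $\tilde f_1-\tilde f_0$. The function $\xi-\langle\tilde f_0,\xi\rangle$ has mean zero under both $\tilde f_y$. Using it at the first site and the functions $\rho_y$ at the following sites gives

$$\sum_x\langle f_x-\tilde f_0,\xi\rangle P(xub)=O(\eta),\qquad b=0,1.$$

Some $u$ with $|u|<d$ has $|\kappa_P(u)|\ge\gamma/d$. Solving this linear system and taking the supremum over $\xi$, we obtain

$$\Big\|f_x-\sum_yT_{xy}\tilde f_y\Big\|\le C\eta/\gamma.\tag{5}$$

Since $\det T=T_{11}-T_{01}$ and $\|f_1-f_0\|\ge\zeta$, it follows that $|\det T|\ge c$ if $c_0$ is small.

Put

$$\Delta=\max_y|T_{0y}T_{1y}|.$$

The entries of each column of $T$ differ by $|\det T|$, so each column has an entry of size $O(\Delta)$. For small $\Delta$ these entries lie in different rows, because the rows sum to one. Thus $T$ is within $O(\Delta)$ of a permutation matrix. This is also true when $\Delta$ is not small, since $T$ is bounded. By (4) and (5),

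$$\ell(\theta,\tilde\theta)\le C(\Delta+\eta/\gamma).$$

If $\Delta\le\eta/\gamma$, both conclusions follow. It therefore suffices to prove (2) and (3) with $\Delta>0$ in place of $\ell$.

**Step 2: mixed probabilities.** We read a word $u$ in the first basis and the following word $v$ in the second:

$$\mu(u;v)=\sum_{|w|=|v|}P(uw)\prod_iT_{w_iv_i}.$$

Inverting $T$ at the first $|u|$ sites of (4) gives the second expression

$$\mu(u;v)=\sum_{|w|=|u|}\tilde P(wv)\prod_i(T^{-1})_{w_iu_i}+O(\eta).\tag{6}$$

We claim that, if $\epsilon_0$ and $c_0$ are small,

$$c\le\mu(u;v)\le C.\tag{7}$$

The upper bound is immediate. For the lower bound there are four cases.

- In case (a), $P(uw)=P(u)P(w)+O(\epsilon_0)$. By (4), $\mu(u;v)=P(u)\tilde P(v)+O(\epsilon_0+\eta)$.
- In case (b), $T=I+O(\epsilon_0)$, so $\mu(u;v)=P(uv)+O(\epsilon_0)$.
- In case (c), $T$ is stochastic and each column has an entry at least $|\det T|$. All terms defining $\mu$ are nonnegative and one is at least $c$.
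- If $f_0=\tilde f_0$, the first row of $T$ is $(1,0)$, and (4) with $v=1$ gives $T_{11}>0$. If $T_{11}\le1$, then $T$ is stochastic. Otherwise $T^{-1}$ is stochastic, and the same argument applies to (6).

This proves (7). The hypotheses on the pair are not used again.

**Step 3: converting one site.** Let $M_0,M_1$ be $2\times2$ matrices. Write $\alpha_x$ for the vector of row sums of $M_x$, $\beta_x$ for its vector of column sums, and $\mu_x\neq0$ for its total. For real $h_0,h_1$,

$$\det\sum_xh_xM_x=h_0h_1\frac{\det(\alpha_0,\alpha_1)\det(\beta_0,\beta_1)}{\mu_0\mu_1}+\Big(\sum_xh_x\mu_x\Big)\sum_xh_x\frac{\det M_x}{\mu_x}.\tag{8}$$

To see this, put $J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Then $\mu_xM_x=\alpha_x\beta_x^\top+(\det M_x)J$, and adding $tJ$ to any matrix adds $t$ times its total to its determinant. These two facts give (8).

Fix $i,j\in\{1,\dots,d\}$ and put $N=i+j$. Define

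$$D(u;v)=\det[\mu(au;vb)]_{a,b},\qquad m_k=\max_{|u|=k,\ |v|=N-1-k}|D(u;v)|\quad(0\le k<N).$$

When $v$ is empty, $D(u;v)=\kappa_P(u)\det T$. When $u$ is empty, (6) gives $D(u;v)=\kappa_{\tilde P}(v)/\det T+O(\eta)$. Hence

$$m_0+m_{N-1}\le C(g_N+\tilde g_N+\eta).\tag{9}$$

For $1\le k<N$, take $|u|=k-1$ and $|v|=N-1-k$, and let $M_x=[\mu(aux;vb)]_{a,b}$. By stationarity, and because the rows of $T$ sum to one,

$$\alpha_x(a)=\mu(aux;v),\qquad\beta_x(b)=\mu(ux;vb),\qquad\mu_x=\mu(ux;v).$$

Write $W(u,v)$ for the first fraction in (8). Taking $h_x=T_{xy}$ gives

$$D(u;yv)=T_{0y}T_{1y}\,W(u,v)+\mu(u;yv)\sum_xT_{xy}\frac{D(ux;v)}{\mu(ux;v)},\qquad y=0,1.\tag{10}$$

Let $\omega_k$ be the maximum of $|W(u,v)|$ over these words. By (7), (10) and the bounds on $T$ and $T^{-1}$, each of

$$m_{k-1},\qquad m_k,\qquad\Delta\omega_k$$

is at most $C$ times the sum of the other two. Apply this at $k=i$, then move from $m_{i-1}$ down to $m_0$ and from $m_i$ up to $m_{N-1}$. With (9), this yields

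$$\Delta\omega_i\le C\Big(\eta+g_N+\tilde g_N+\Delta\sum_{k\ne i}\omega_k\Big).\tag{11}$$

**Step 4: the size of $\omega_k$.** The second estimate in (1) gives

$$\alpha_x(a)=\mu(ux;v)\frac{P(aux)}{P(ux)}+O(G_{k+1}).$$

The first estimate in (1), applied to $\tilde P$ in (6), gives

$$\sum_xT_{xy}\beta_x(b)=\mu(u;yvb)=\mu(u;yv)\frac{\tilde P(yvb)}{\tilde P(yv)}+O(\tilde G_{N-k+1}+\eta).$$

Take determinants and use (7). For factors $\sigma,\sigma'$ with absolute values in $[c,C]$,

$$W(u,v)=\big(\sigma\kappa_P(u)+O(G_{k+1})\big)\big(\sigma'\kappa_{\tilde P}(v)+O(\tilde G_{N-k+1}+\eta)\big).$$

Since $u$ and $v$ can be chosen independently,

$$\omega_k\le C(G_k\tilde G_{N-k}+\eta),\qquad \omega_i\ge c\,g_i\tilde g_j-C(G_{i+1}\tilde G_j+G_i\tilde G_{j+1}+\eta).$$

Substitution in (11) proves, for all $1\le i,j\le d$,

$$\Delta g_i\tilde g_j\le C_1\Big(\eta+g_{i+j}+\tilde g_{i+j}+\Delta\sum_{\substack{k+l\ge i+j\\(k,l)\ne(i,j)}}g_k\tilde g_l\Big).\tag{12}$$

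**Step 5: choosing $i$ and $j$.** We select dominant terms, as in a Newton polygon. Let $\Lambda=2\vee2C_1d^2$ and let $\lambda_0\in(0,1]$ be given. Consider the sequences $(g_k\lambda^{-k})_k$ and $(\tilde g_k\lambda^{-k})_k$.

Two nonzero terms of the same sequence have ratio in $[1/\Lambda,\Lambda]$ only when $\log\lambda$ lies in an interval of length at most $2\log\Lambda$. There are fewer than $d^2$ such pairs. So for some $\lambda\in[\Lambda^{-2d^2}\lambda_0,\lambda_0]$, each sequence has a term at least $\Lambda$ times each of its other terms. Call these terms $H=g_i\lambda^{-i}$ and $\tilde H=\tilde g_j\lambda^{-j}$. Since $G_s\wedge\tilde G_s\ge\gamma$,

$$H\wedge\tilde H\ge\gamma\lambda^{-s}/d.\tag{13}$$

Each term of the sum in (12) is at most $\lambda^{k+l}H\tilde H/\Lambda\le g_i\tilde g_j/\Lambda$. The sum can therefore be absorbed into the left side:

$$\Delta g_i\tilde g_j\le2C_1(\eta+g_{i+j}+\tilde g_{i+j}).\tag{14}$$

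Dividing by $\lambda^{i+j}$ gives

$$\Delta H\tilde H\le2C_1(\eta\lambda^{-2d}+H+\tilde H).$$

To prove (2), take $\lambda_0=(c_1\gamma\Delta)^{1/s}$. For small $c_1$ we have $\lambda_0\le1$, and (13) gives $\Delta H\wedge\Delta\tilde H\ge8C_1$. The terms $H$ and $\tilde H$ can then also be absorbed, leaving

$$\eta\ge c\lambda^{2d}\Delta H\tilde H\ge c\lambda^{2d}/\Delta\ge c\,\gamma^{2d/s}\Delta^{2d/s-1}.$$

To prove (3), take $\lambda_0=\gamma/(2d)$. Terms with index $k<s$ are at most $\lambda^{1-s}$, so (13) forces $i,j\ge s$. Then $i+j>d$, and (14) reads $\Delta g_i\tilde g_j\le2C_1\eta$. Finally, (13) gives $g_i\wedge\tilde g_j\ge\gamma\lambda^{d-1}/d\ge c\gamma^d$. ∎

### B. Proof of Corollary 2, and the case $d\le2$

Here $\eta=0$. The chain $\tilde P$ is not i.i.d., since otherwise the functions $\rho_y$ would show that $P$ is i.i.d. For admissible pairs, (2) with $s=1$ gives $\ell=0$. By case (b), distinct parameters with this law are $\epsilon_0$-separated in $\ell_f$, up to relabelling. This bounds their number.

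Now let $P,\tilde P$ have orders $i,j\ge1$, where by symmetry $j\le2$. Step 1 and (6) remain valid, so $f_x=\sum_yT_{xy}\tilde f_y$ with $T$ invertible. If $T$ has a zero entry, the two segments share an endpoint. Both contain the law of $Y_1$ in their relative interior, so (c) holds and we are done.

Suppose $T$ has no zero entry, so that neither has $T^{-1}$. Choose $|u|=i-1$ and $|v|=j-1$ with $\kappa_P(u)\kappa_{\tilde P}(v)\ne0$. The two Markov properties give

$$\mu(aux;vb)=\frac{P(aux)}{P(ux)}\mu(ux;vb),\qquad \mu(au;yvb)=\mu(au;yv)\frac{\tilde P(yvb)}{\tilde P(yv)}.$$

The second identity gives $D(u;yv)=0$. Computing this determinant from the first gives

$$0=T_{0y}T_{1y}\frac{\kappa_P(u)}{P(u0)P(u1)}\det[\mu(ux;vb)]_{x,b}.$$

The last determinant is a nonzero multiple of $\mu(u;0v)\mu(u;1v)$, by the second identity summed over $a$. So $\mu(u;yv)=0$ for some $y$. The mirror-image argument gives $\mu(ux;v)=0$ for some $x$. Since $\mu(u;yv)=\sum_xT_{xy}\mu(ux;v)$, all four of these numbers vanish.

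If $j=1$, this contradicts $P(ux)>0$. If $j=2$, then $v$ is a letter, and the Markov property of $\tilde P$ gives $\mu(u;yvw)=0$ for both $y$ and every $w$ of length $i$. Inverting $T$ at the sites of $y$ and $w$ yields

$$\sum_xT_{xv}P(u0xub)=0,\qquad b=0,1.$$

The matrix $P(u0xub)=P(u0xu)P(xub)/P(xu)$, indexed by $(x,b)$, is invertible because $\kappa_P(u)\ne0$. So a column of $T$ vanishes, a contradiction. This proves the corollary.

Finally let $d\le2$. Every inadmissible pair lies in the compact set where $\operatorname{dep}(P)\ge\epsilon_0$ and $\ell_f\ge\epsilon_0$. On that set $\eta$ is continuous and, by the corollary, positive. Hence $\eta\ge c$ there, which completes Proposition 1. ∎

### C. Proofs for Section V

From any past, the next $d$ labels equal any specified word with probability at least $\delta^d$. Thus the conditional probability of a future block of observations converges geometrically to its stationary value, uniformly over $\Theta_d$.

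The Doob martingale of the count of a given block, obtained by revealing $(X_i,Y_i)$ successively, therefore has increments bounded by $C$. The Azuma–Hoeffding inequality and a union bound over the $K^{2d+1}$ blocks prove Lemma 1.

The minimum distance estimator satisfies

$$\|p_{\hat\theta}^{(2d+1)}-p_\theta^{(2d+1)}\|\le2\|\hat p_n-p_\theta^{(2d+1)}\|.$$

Theorem 3 follows from Lemma 1 and Proposition 1. ∎

### D. Proof of Theorem 4

Put $t=1-\Delta$. For a binary process with law $P$, let $P'$ be the law obtained by changing each one to a zero independently with probability $\Delta$. We use parameters

$$\theta=(P,\ f_0^*,\ tf_1^*+\Delta f_0^*),\qquad\tilde\theta=(\tilde P,\ f_0^*,\ f_1^*).$$

For small $\Delta$ they form a $\Delta$-pair, provided $P,\tilde P$ have order at most $d$ and transitions within $O(\Delta)$ of those of $P^*$.

The observed laws arise by applying the same channel $(f_0^*,f_1^*)$ to $P'$ and $\tilde P$. Suppose the conditional probabilities of the next symbol under $P'$ and $\tilde P$ differ by $O(\tau)$ after every finite past. Those of $\tilde P$ lie in $[\delta,1-\delta]$. Data processing, the chain rule and $\mathsf{KL}\le\chi^2$ then give

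$$\mathsf{KL}(p_\theta^{(n)},p_{\tilde\theta}^{(n)})\le Cn\tau^2.\tag{15}$$

**Part (i).** *Renewal processes.* Consider a stationary binary process whose gaps between ones are i.i.d. Let $S_k$ be the probability that a gap exceeds $k$, and put $S(z)=\sum_{k\ge0}S_kz^k$. The probability that the next symbol is zero is

$$\frac{S_{k+1}}{S_k}\qquad\text{or}\qquad\frac{\sum_{l>k}S_l}{\sum_{l\ge k}S_l},\tag{16}$$

according as the observed past ends in $10^k$ or equals $0^k$. If $S(z)=A(z)/(1-rz)$ with $\deg A\le d$, then $S_{k+1}/S_k=r$ for $k\ge d$. The process is then Markov of order at most $d$.

The gaps have generating function $\Phi=1-(1-z)S$. After thinning, a gap is a geometric sum of the original gaps, with generating function $t\Phi/(1-\Delta\Phi)$. So the thinned process is a stationary renewal process with tail series

$$S^{\rm thin}=\frac{S}{t+\Delta(1-z)S}.\tag{17}$$

*The construction.* The polynomial $1+(-1)^dz^{2d}$ has no purely imaginary root. Let $B$ be the polynomial with $B(0)=1$ whose roots are its $d$ roots in the left half-plane. This is the Butterworth polynomial [11]. It is real and satisfies

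$$B(z)B(-z)=1+(-1)^dz^{2d},\qquad B_1:=B'(0)>0.$$

Put $r=P^*(0\mid0)$ and

$$\lambda=-\frac{\Delta\phi}{rB_1},\qquad\tilde r=1-\frac{t(1-r)}{B(\lambda)},\qquad\tilde t=\frac{t}{B(\lambda)B(-\lambda)}.$$

Then $\tilde r=r+O(\Delta)$ and $\tilde t=t+O(\lambda^{2d})$. For small $\Delta$ we thus have $\tilde r\ge\delta$ and $1-\tilde t\ge\Delta/2$. Define

$$A(z)=\frac{(1-\tilde rz)B(\lambda z)-t(1-rz)}{(1-t)(1-z)},\qquad \tilde A(z)=\frac{1-\tilde rz-\tilde t(1-rz)B(-\lambda z)}{(1-\tilde t)(1-z)}.$$

Both numerators vanish at $z=1$, so $A$ and $\tilde A$ are polynomials of degree at most $d$ with constant term one. We take

$$S=\frac{A}{1-rz},\qquad\tilde S=\frac{\tilde A}{1-\tilde rz}.$$

By (17),

$$S^{\rm thin}=\frac{A(z)/B(\lambda z)}{1-\tilde rz}.$$

*Estimates.* For power series, let $O(\cdot)$ refer to the submultiplicative norm $\sum_k|h_k|\delta^{-k}$. Put $r_0=1-t(1-r)=r+O(\Delta)$. Since $\tilde r=r_0+(1-r_0)B_1\lambda+O(\lambda^2)$, the numerator of $A$ equals

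$$(1-z)(\Delta+r_0B_1\lambda z)+O(\lambda^2).$$

The remainder has bounded degree and vanishes at one, so it remains $O(\lambda^2)$ after division by $1-z$. Hence

$$A(z)=1-\phi z+O(\Delta|\phi|).\tag{18}$$

The definitions also give the exact identity

$$(1-t)A(z)-(1-\tilde t)B(\lambda z)\tilde A(z)=(-1)^d\,\tilde t\,\lambda^{2d}(1-rz)\frac{z^{2d}-1}{1-z}.$$

Since $1/B(\lambda z)=1+O(|\lambda|)$, it follows that

$$\tilde A(z)=\frac{A(z)}{B(\lambda z)}+O(\tau),\qquad\tau=\phi^{2d}\Delta^{2d-1}.\tag{19}$$

In particular, $\tilde A$ also satisfies (18).

The coefficient of $z^k$ in $h(z)/(1-rz)$ is $r^k\sum_{l\le k}h_lr^{-l}$. Also $1-\phi/r=P^*(0\mid1)/r\ge\delta$. Thus (18) gives

$$\frac{S_1}{S_0}=r-\phi+O(\Delta|\phi|),\qquad\frac{S_{k+1}}{S_k}=r+O(\Delta|\phi|)\quad(k\ge1).$$

The same holds for $\tilde S$ with $\tilde r$ in place of $r$. For small $\Delta$, both series therefore define renewal processes $P,\tilde P$ of order at most $d$. Their transitions are within $O(\Delta)$ of those of $P^*$, and their dependence is $|\phi|(1+O(\Delta))$.

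Finally, $\tilde S_k\ge c\tilde r^k$, while (19) gives $|S^{\rm thin}_k-\tilde S_k|\le C\tau\tilde r^k$ for every $k$. The probabilities (16) for $P'$ and $\tilde P$ thus differ by $O(\tau)$, and (15) proves (i).

**Part (ii).** Take $P=P^*$. Let $\tilde P$ be the stationary chain of order at most $d$ that agrees with $P'$ on blocks of length $d+1$. Its transitions are within $O(\Delta)$ of those of $P^*$.

Put $k=\lfloor d/d_0\rfloor$ and consider two finite pasts of the thinned process with the same last $kd_0$ symbols. Split the corresponding unthinned labels into blocks $Z_1,\dots,Z_k$ of length $d_0$, and let $Z_0$ be the preceding block. Given either past, $Z_0,\dots,Z_k$ is a Markov chain whose transition kernels depend only on the shared symbols.

The probability of a transition from $z$ to $z'$ is proportional to the product of three factors:

- the prior transition probability, which lies in $[\delta^{d_0},1]$;
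- the probability of thinning $z'$ to the observed block, which is at least $t^{d_0}$ if they agree and at most $\Delta$ otherwise;
- the likelihood of the later symbols given $z'$, which varies with $z'$ by a factor of at most $\delta^{-d_0}$.

Every row of each kernel therefore gives mass at least $1-C\Delta$ to the observed block. Each kernel contracts total variation by a factor $C\Delta$, so the two conditional laws of $Z_k$ differ by $O(\Delta^k)$. The same is then true of the laws of the next thinned symbol.

The transitions of $\tilde P$ are averages of these laws over pasts sharing their last $d\ge kd_0$ symbols. For pasts shorter than $d$, the two processes make identical predictions. Thus (15) holds with $\tau=\Delta^k$. ∎

### E. Proofs for Section III

We use the standard two-point bound [12, Chapter 2]. If $\mathsf{KL}(p_\theta^{(n)},p_{\tilde\theta}^{(n)})\le1/2$, Pinsker's inequality bounds the total variation by $1/2$. Under one of the two parameters, any estimator then has $\ell_f$-error at least $\ell_f(\theta,\tilde\theta)/2$ with probability at least $1/4$.

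*Proof of Theorem 1.* Proposition 1 applies to every pair in each class, and $G_1\ge c\epsilon$ by (1). The upper bound is Theorem 3 with $s=1$. For $n\le4d$ it holds because $\ell$ is bounded.

For the lower bound, let $P^*$ be the first-order chain with both switching probabilities $1/2-\epsilon$, so that $\phi=2\epsilon$. Take $f_0^*=f$, with $f$ arbitrary for the first class, and let $f_1^*$ be the point mass at a least likely letter of $f$. The margin is at least $1/12$. The pair in Theorem 4(i) has dependence in $[\epsilon,3\epsilon]$, so it belongs to $\Theta$. Choose

$$\Delta=c\big(1\wedge(n\epsilon^{4d})^{-1}\big)^{1/(4d-2)}$$

with $c$ small, and apply the two-point bound. ∎

*Proof of Theorem 2.* If $U$ is small, all its pairs satisfy (b), and $G_{d_0}$ is bounded away from zero on $U$. Theorem 3 with $s=d_0$, integrated over $x$, gives all the upper bounds.

Theorem 4(ii) with $\Delta=cn^{-1/(2\lfloor d/d_0\rfloor)}$ gives the lower bound in statement 1. This has order $n^{-1/2}$ if $d<2d_0$ and at least $n^{-1/4}$ otherwise, proving statement 2. Theorem 4(i) with $\Delta=cn^{-1/(4d-2)}$ gives statement 3. ∎

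*Proof of Corollary 1.* For $s=0,\dots,d$, minimise $\|p_\theta^{(2d+1)}-\hat p_n\|$ over parameters in $\Theta_d$ of order at most $s$. Return the minimiser for the smallest $s$ with minimum at most $n^{-1/3}$, or for $s=d$ if there is none.

Let $d_0$ be the true order. By Corollary 2, compactness and Lemma 1, the selected order equals $d_0$ with probability tending to one, and the estimator is consistent. Apply Proposition 1 in case (b), with both $d$ and $s$ replaced by $d_0$. With probability tending to one, the loss is at most a constant depending on $\theta$ times $\|\hat p_n-p_\theta^{(2d+1)}\|$. Lemma 1 concludes the proof. ∎

## References

[1] K. Abraham, E. Gassiat and Z. Naulet, "Fundamental limits for learning hidden Markov model parameters," arXiv:2106.12936.

[2] K. Abraham, E. Gassiat and Z. Naulet, "Frontiers to the learning of nonparametric hidden Markov models," arXiv:2306.16293.

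[3] T. Pham, D. Le, A. Rinaldo and N. Ho, "The statistical geometry of latent recovery in hidden Markov models," arXiv:2611.00680.

[4] E. Allman, C. Matias and J. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, 2009.

[5] E. Gassiat, A. Cleynen and S. Robin, "Inference in finite state space non parametric hidden Markov models and applications," *Stat. Comput.*, 2016.

[6] G. Alexandrovich, H. Holzmann and A. Leister, "Nonparametric identification and maximum likelihood estimation for hidden Markov models," *Biometrika*, 2016.

[7] T. Dumont, "Context tree estimation in variable length hidden Markov models," *IEEE Trans. Inf. Theory*, 2014.

[8] M. Pagano, "Estimation of models of autoregressive signal plus white noise," *Ann. Statist.*, 1974.

[9] O. Zuk, E. Domany, I. Kanter and M. Aizenman, "From finite-system entropy to entropy rate for a hidden Markov process," *IEEE Signal Process. Lett.*, 2006.

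[10] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, 2018.

[11] S. Butterworth, "On the theory of filter amplifiers," *Experimental Wireless and the Wireless Engineer*, 1930.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
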